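# The Limits of Relative Least General Generalisation

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton obtained the relative least general generalisation (RLGG) of two examples as the limit of clauses built by $k$ steps of inverse resolution. Plotkin had shown that a finite RLGG need not exist. We determine how hard it is to tell whether one does, and how large $k$ must then be. Throughout, the examples are two ground atoms whose predicate is absent from the background knowledge. Existence is undecidable for a fixed background of two atoms, one of them ground. It is $\Sigma^0_2$-complete for a fixed set of atoms with at most one variable each. It is $\Sigma^0_3$-complete for a fixed strongly generative program whose ground consequences are decidable in polynomial time. For that program, no function computable from the second Turing jump bounds the required $k$. For monadic programs, existence is decidable and the worst-case length is doubly exponential. Finally, the concept defined by an infinite RLGG need not be recursively enumerable, so predicate invention cannot always replace it by a finite program.

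**Keywords:** Inductive logic programming, least general generalisation, inverse resolution, predicate invention, undecidability

## 1 Introduction

### 1.1 Least generalisation

Any two clauses have a least general generalisation (lgg) under $\theta$-subsumption. Plotkin [11] showed that this survives the addition of finitely many ground facts as background knowledge, but not the addition of arbitrary clauses.

Muggleton [7] connected the relative construction with inverse resolution. For a strongly generative program $P$ and examples $C,D$, his Theorem 8 concerns the clause

$$G_k=lgg\Big(\bigcup\mathcal V^k(P,C),\ \bigcup\mathcal V^k(P,D)\Big),$$

where $\mathcal V^k$ performs up to $k$ most specific inverse resolution steps. His Theorem 10 identifies the RLGG with the possibly infinite clause obtained when $k$ is unbounded. He then uses this clause as the starting point for predicate invention.

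One would like to improve this account in three ways: by testing whether $G_1,G_2,\ldots$ becomes stationary up to equivalence, by bounding the depth at which it does, and by using invented predicates to express the limit when it does not. We show that each is impossible, even when ground deduction from $P$ is easy.

### 1.2 Earlier work

Buntine [1], Niblett [9] and Nienhuys-Cheng and de Wolf [10] study the existence of least generalisations under several orderings, giving sufficient conditions and counterexamples. Golem [8] replaces the background by a finite set of ground atoms, and recent accounts of RLGG also assume a background of facts [3]. For finite relational data, the most specific fitting query is a direct product of the positive examples [2].

The closest results are in description logic. Existence of least common subsumers relative to a terminology is decidable for $\mathcal{EL}$ [15]. Jung, Lutz and Wolter [5] proved it undecidable for $\mathcal{ELI}$, building on Funk et al. [4]. The idea that a product of two tractable models can encode an undecidable problem appears in that work, and is classical for automata. Their hypotheses are tree-shaped concepts, and their backgrounds contain recursive rules.

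For arbitrary logic programs, undecidability alone would be unsurprising, since entailment is undecidable. To our knowledge, neither the exact degree of the problem nor its status for backgrounds without rules has been determined before.

### 1.3 Results

Figure 1 summarises the results. The first row is elementary. Each lower bound in the last three rows holds for one fixed background, with only the examples varying.

| Background knowledge | Existence of a finite RLGG | Smallest RLGG, worst case |
|---|---|---|
| Ground atoms, or any single atom | always exists | polynomial size |
| Monadic program of size $n$ | decidable | $2^{2^{\Theta(n)}}$ literals |
| One ground and one non-ground atom | undecidable | no computable bound |
| Atoms with at most one variable each | $\Sigma^0_2$-complete | no bound computable from $\emptyset'$ |
| Strongly generative program with a polynomial-time least model | $\Sigma^0_3$-complete | no bound computable from $\emptyset''$ |

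Figure 1: Generalising two ground atoms whose predicate is absent from the background

Theorem 9 shows the mechanism most directly. Each example carries one counter, and the lgg synchronises the two. The RLGG is then exactly the trace of a two-counter machine up to the last moment at which it prints. Definitions from computability are collected in Appendix A.

## 2 Theoretical setting

We work in a finite vocabulary with at least one constant. The background $P$ is a finite definite program with least Herbrand model $M$. The examples $C,D$ are ground atoms of a unary predicate $p$ which does not occur in $P$. The *root* of a term is its outermost symbol.

### 2.1 Generality

**Definition 1** *Write $H\succeq G$ if $P\wedge H\models G$. A generalisation is a finite clause $H$ with $H\succeq C$ and $H\succeq D$. An RLGG is a generalisation $G$ such that $H\succeq G$ for every generalisation $H$.*

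From here on, therefore, an RLGG is finite.

Call a clause *plain* if all its positive literals, and none of its negative literals, use $p$. For a set $F$ of atoms, let $cl(F)$ be the least superset of $F$ closed under all instances of the clauses of $P$. The variables of $F$ are treated as constants here.

**Lemma 2 Form of generalisations.** *Every generalisation is plain. For plain $H$ and $G$, we have $H\succeq G$ if and only if some substitution $\theta$ satisfies*

$$heads(H)\theta\subseteq heads(G),\qquad body(H)\theta\subseteq cl(body(G)).\tag{1}$$

**Proof.** Make every $p$-atom false and every other atom true. This satisfies $P$ and falsifies $C$. It therefore falsifies every generalisation, which must then be plain.

Condition (1) clearly implies $H\succeq G$. For the converse, take the interpretation whose domain is the set of all terms, and whose true atoms are those of $cl(body(G))$ and the $p$-atoms outside $heads(G)$. It satisfies $P$ and falsifies $G$. It therefore falsifies $H$ under some assignment $\theta$, and this is (1). □

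Condition (1) uses $H$ only once. It thus makes no difference here whether generality means implication relative to $P$ or the single-use relation of [7, 11].

A *witness* for $H$ and $C$ is a ground substitution which sends every head of $H$ to $C$ and the body into $M$. By Lemma 2, a plain $H$ satisfies $H\succeq C$ exactly when a witness exists. We then say that $H$ *covers* $C$.

### 2.2 The infinite clause

Write $t\sqcap t'$ for Plotkin's lgg of two ground terms. It is computed argument by argument if their roots agree, and is otherwise a variable $Z_{t,t'}$. We use the same notation for atoms. The substitutions $\pi_1$ and $\pi_2$ send $Z_{t,t'}$ to $t$ and $t'$ respectively. Put

$$E=C\sqcap D,\qquad \Pi=\{A\sqcap A' : A,A'\in M\text{ have the same predicate}\}.$$

Let $\sigma,\tau$ be ground substitutions, and define $X\rho=X\sigma\sqcap X\tau$. Induction on terms gives

$$A\rho=A\sigma\sqcap A\tau\tag{2}$$

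for every atom $A$. In particular, the lgg of two instances of an atom is an instance of that atom.

The next lemma is the standard product argument. We use it to prove existence.

**Lemma 3 Folding.** *For finite $F\subseteq\Pi$, the clause $E\leftarrow F$ is a generalisation. Every generalisation $\theta$-subsumes a clause of this form. If some substitution $\theta$ satisfies $E\theta=E$ and $\Pi\theta\subseteq cl(F)$, then $E\leftarrow F$ is an RLGG.*

**Proof.** The substitutions $\pi_1,\pi_2$ are witnesses for $E\leftarrow F$. If $H$ has witnesses $\sigma,\tau$, then (2) shows that $\rho$ sends its heads to $E$ and its body into $\Pi$. For the last claim, $\rho\theta$ satisfies (1). □

Consequently, if an RLGG exists, then $E\leftarrow F$ is one for all sufficiently large finite $F\subseteq\Pi$. An RLGG exists whenever $M$ is finite. It also exists when $P$ is a single atom, since (2) then gives $\Pi\subseteq cl(\emptyset)$.

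We prove non-existence by counting variables.

**Lemma 4 Rigidity.** *Let $H$ be a generalisation containing the variables $Y_1,\ldots,Y_m$. Suppose every witness for $C$ sends $Y_j$ to $t_j$, and every witness for $D$ sends $Y_j$ to $t'_j$. Suppose also that the pairs $(t_j,t'_j)$ are distinct, and that $t_j$ and $t'_j$ have different roots. Then every RLGG has at least $m$ variables.*

**Proof.** Let $G$ be an RLGG with witnesses $\sigma,\tau$. Extend both by sending all variables outside $G$ to the same constant. Take $\theta$ as in (1). Since $\sigma$ and $\tau$ send $cl(body(G))$ into $M$, both $\theta\sigma$ and $\theta\tau$ are witnesses for $H$. Hence $Y_j\theta\sigma=t_j$ and $Y_j\theta\tau=t'_j$. The roots differ, so $Y_j\theta$ is a variable of $G$. Distinct pairs give distinct variables. □

### 2.3 The depth of inverse resolution

A program is *strongly generative* [7] if each variable of each clause occurs in at least two of its literals. A most specific inverse resolution step adds $\neg l\theta$ to the current clause, provided that $l$ belongs to a clause of $P$ whose other literals, under $\theta$, are already present.

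Since $p$ does not occur in $P$, every step starting from $C$ adds to the body one atom obtained by forward deduction. Thus $\bigcup\mathcal V^k(P,C)$ is $C\leftarrow M_k$, where $M_k$ is the set of ground atoms derivable in at most $k$ forward steps. These sets are finite, are computable from $k$, and increase to $M$. So the bodies of the clauses $G_k$ increase to $\Pi$.

By Lemma 3, an RLGG exists exactly when some $G_k$ is one. We call the least such $k$ the *depth* of the pair $C,D$.

A set $P$ of non-ground atoms is not generative, but can be made so. Take a new predicate $d$. Form $P^g$ by giving each atom of $P$ the body $d(X_1),\ldots,d(X_j)$, listing its variables, and adding

$$d(f(X_1,\ldots,X_j))\leftarrow d(X_1),\ldots,d(X_j)$$

for every function symbol $f$, including constants. Then $P^g$ is strongly generative, and $d$ is its only recursive predicate.

**Lemma 5 Guarding.** *A pair has an RLGG relative to the set of atoms $P$ if and only if it has one relative to $P^g$. Deleting the $d$-literals from an RLGG for $P^g$ gives one for $P$.*

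**Proof.** The least model of $P^g$ is $M$ together with all ground $d$-atoms, so $d$-literals do not affect coverage. Let $H^-$ be $H$ without them. Let $G^+$ be $G$ with $d(X)$ added to the body for each of its variables.

By (1), if $H\succeq G$ relative to $P^g$, then $H^-\succeq G^-$ relative to $P$. Conversely, suppose $H^-\succeq G$ relative to $P$. The substitution in (1) can be chosen to introduce only variables of $G$, and it then shows $H\succeq G^+$ relative to $P^g$. Hence $G\mapsto G^-$ and $G\mapsto G^+$ both preserve being an RLGG. □

### 2.4 Upper bounds

**Lemma 6 Upper bounds.** *Being an RLGG is a $\Pi^0_2$ property, and existence is $\Sigma^0_3$. If $P$ is a set of atoms, these improve to $\Pi^0_1$ and $\Sigma^0_2$.*

**Proof.** The relation $\succeq$ is recursively enumerable, so the first claim follows by counting quantifiers in Definition 1. If $P$ is a set of atoms, then $cl(F)$ consists of $F$ and the instances of those atoms. Condition (1) is then decided by finitely many attempts at unification. □

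## 3 Background knowledge without rules

### 3.1 Two atoms

Ground atoms guarantee an RLGG, and so does a single arbitrary atom. The smallest combination of these two cases is already undecidable.

**Theorem 7 Two atoms.** *There is a fixed background $P_0$, consisting of one ground atom and one atom with four variables, for which existence of an RLGG is undecidable. No computable function of the examples bounds the size of the smallest RLGG when one exists.*

**Proof.** Take a two-counter machine whose halting problem is undecidable. We use variables $Q,X_1,X_2,T$ for its state, its counters and a clock. For each instruction $\ell$, leading from state $q$ to state $q'$, define

$$out_\ell=f_\ell(Q,q',s(T),u_1,u_2),\qquad in_\ell=f_\ell(q,Q,T,v_1,v_2),$$

where $u_j$ and $v_j$ depend on what $\ell$ does to counter $j$:

| | unchanged | increment | decrement | zero test |
|---|---|---|---|---|
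| $u_j$ | $X_j$ | $s(X_j)$ | $X_j$ | $g(X_j,0)$ |
| $v_j$ | $X_j$ | $X_j$ | $s(X_j)$ | $g(0,X_j)$ |

Number the instructions $1,\ldots,L$, and let $P_0$ consist of

$$U=r(f(Q,X_1,X_2,T),out_1,in_1,\ldots,out_L,in_L),\qquad B=r(b,\ldots,b).$$

In this proof, a *configuration* $c$ is any assignment of ground terms to the four variables. Write $c\to c'$ if $out_\ell[c]=in_\ell[c']$ for some $\ell$. This equation says that $\ell$ takes $c$ to $c'$ while adding one $s$ to the clock. Each configuration has at most one successor and at most $L$ predecessors. Each argument of $U$ contains all four variables, so its value determines the configuration.

Let $c_0$ be an initial configuration with clock $0$. Take $C=p(f(c_0))$ and $D=p(b)$. Put $R_c=U[c]\sqcap B$. All arguments of $R_c$ are variables. For $c\ne c'$, the atoms $R_c$ and $R_{c'}$ share a variable exactly when $c\to c'$ or $c'\to c$.

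Suppose the machine halts at $c_*$. Let $N$ be the set of configurations which lead to $c_*$. It contains $c_0$ and is closed under successors and predecessors. It is finite, because each backward step shortens the clock. Let $\theta$ fix the variables of the atoms $R_c$ with $c\in N$, and send every other variable to $b$.

By (2), an atom $U[c]\sqcap U[c']$ remains an instance of $U$ under $\theta$. The atoms $B$, $B\sqcap U[c]$, and $R_c$ for $c\notin N$ all become $B$. By Lemma 3, $E\leftarrow\{R_c:c\in N\}$ is an RLGG.

Now suppose the run begins $c_0\to\cdots\to c_m$, and consider $E\leftarrow R_{c_0},\ldots,R_{c_m}$. A witness for $C$ must send $R_{c_0}$ to $U[c_0]$. The shared variables then force each $R_{c_j}$ to go to $U[c_j]$. No instance of $U$ has $b$ as an argument, so a witness for $D$ sends each $R_{c_j}$ to $B$. Lemma 4, applied to the first arguments, shows that every RLGG has more than $m$ variables.

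Thus an RLGG exists exactly when the machine halts, and its size bounds the running time. □

### 3.2 One variable per atom

With one variable, an atom can describe the movement of a single counter. The lgg makes two such counters move together.

**Example 8** Let $P$ consist of $next(a(s(X)),a(X))$ and $next(b(X),b(s(X)))$. Let $C=p(a(s^n(0)))$ and $D=p(b(0))$. With $Z_j=a(s^{n-j}(0))\sqcap b(s^j(0))$, the clause

$$p(Z_0)\leftarrow next(Z_0,Z_1),\ldots,next(Z_{n-1},Z_n)$$

records the transfer of $n$ from one counter to the other. It is an RLGG: in Lemma 3, fix the $Z_j$ and apply $\pi_1$ to all other variables.

Now take a two-counter machine with print instructions. We use unary function symbols $s$, $b$ and $a_q$ (one for each state $q$), and constants $0,o,e$. Each instruction $\ell$, leading from $q$ to $q'$, becomes a binary predicate with the following facts.

$$\begin{array}{ll}
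\text{(A)}\quad \ell(a_q(u_1),a_{q'}(v_1)) \qquad& \text{(O)}\quad \ell(o,X)\\
\text{(B)}\quad \ell(b(u_2),b(v_2)) & \text{(E)}\quad \ell(X,e),\ \text{ only if $\ell$ does not print.}
\end{array}$$

Here $(u_j,v_j)$ is $(X,X)$, $(X,s(X))$, $(s(X),X)$ or $(0,0)$, according as $\ell$ leaves counter $j$ unchanged, increments it, decrements it or tests it for zero. The facts (O) will absorb unreachable configurations. The facts (E) will absorb a computation which never prints again.

Consider an infinite run which repeats no configuration. Let its $j$th configuration be $(q_j,m_j,n_j)$, and let $\ell_j$ be the instruction executed there. Put

$$\alpha_j=a_{q_j}(s^{m_j}(0)),\qquad \beta_j=b(s^{n_j}(0)),\qquad Z_j=\alpha_j\sqcap\beta_j.$$

The examples are $C=p(\alpha_0)$ and $D=p(\beta_0)$. For every $N\geq 0$ the *trace clause*

$$T_N\;=\;p(Z_0)\leftarrow \ell_0(Z_0,Z_1),\ldots,\ell_{N-1}(Z_{N-1},Z_N)$$

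has its body in $\Pi$, and so is a generalisation.

**Theorem 9 The RLGG is the trace.** *If no $\ell_j$ with $j\ge N$ prints, then $T_N$ is an RLGG. If $\ell_{N-1}$ prints, then every RLGG has at least $N+1$ variables. Hence an RLGG exists if and only if the run prints finitely often.*

**Proof.** For the first claim, define $\theta$ as follows.

- It fixes $Z_j$ for $j\le N$, and sends $Z_j$ to $e$ for $j>N$.
- It sends $Z_{t,t'}$ to $e$ if $\{t,t'\}$ contains $e$ but not $o$.
- It sends every other variable to $o$.

Let $\ell(x,y)=A\sqcap A'$ belong to $\Pi$, and choose facts of which $A$ and $A'$ are instances. We check that its image lies in $cl(body(T_N))$, using the first case that applies.

1. One fact is (O). Then $x\theta=o$, so the image is an instance of (O).
2. One fact is (E). One of the two second arguments is $e$, and neither is $o$. So $y\theta=e$, and the image is an instance of (E).
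3. The two facts are the same. By (2), the image is an instance of that fact.
4. One fact is (A) and the other is (B). Then $x$ is a variable. If it is none of the $Z_j$, then $x\theta=o$ and (O) applies. If $x=Z_j$, then $\ell$ is enabled in the $j$th configuration, so $\ell=\ell_j$ and $y=Z_{j+1}$. For $j<N$ the image is in the body of $T_N$. For $j\ge N$ we have $y\theta=e$, and (E) applies because $\ell_j$ does not print.

Lemma 3 now gives the first claim.

For the second, a witness for $T_N$ and $C$ is a path in $M$ which starts at $\alpha_0$ and has labels $\ell_0,\ldots,\ell_{N-1}$. From $\alpha_j$, the label $\ell_j$ leads only to $\alpha_{j+1}$ or, if it does not print, to $e$. From $e$, every edge returns to $e$, and none has a printing label. Since $\ell_{N-1}$ prints, the path must be $\alpha_0,\ldots,\alpha_N$. Likewise the path for $D$ must be $\beta_0,\ldots,\beta_N$. Apply Lemma 4. □

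**Corollary 10 One-variable atoms.** *There is a fixed set $P_1$ of binary atoms, with function symbols of arity at most one and at most one variable per atom, for which existence of an RLGG is $\Sigma^0_2$-complete. Existence is also $\Sigma^0_2$-complete for $P_1^g$.*

**Proof.** Use a machine which, on input $i$, runs forever without repeating a configuration and prints once for each element of $W_i$. Theorem 9 reduces finiteness of $W_i$ to existence. Lemmas 5 and 6 give the rest. □

For these pairs, the ordinary lgg $p(X)$ is an RLGG exactly when $W_i$ is empty. So one cannot even decide whether $P_1$ contributes anything to the generalisation.

## 4 Generative programs

### 4.1 Binary predicates

Rules raise the problem by exactly one level. This does not require the least model to be undecidable.

**Theorem 11 The exact degree.** *There is a fixed strongly generative program $P_2$ for which existence of an RLGG is $\Sigma^0_3$-complete. Its predicates have arity at most two, its function symbols have arity at most one, and its least model is decidable in polynomial time.*

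**Proof.** Fix a Turing machine which halts on the word $s^ng^i$ exactly when $n\in W_i$. A *history* is the list of configurations of a halting run, written as a word. Represent words by unary function symbols applied to $0$. Define $word$ by the fact $word(0)$ and a clause $word(f(X))\leftarrow word(X)$ for each letter $f$.

A one-way two-tape finite automaton is a strongly generative program. Its clauses have the forms

$$q(f(X),Y)\leftarrow q'(X,Y),\qquad q(X,f(Y))\leftarrow q'(X,Y),\qquad q(0,0).$$

There is such an automaton, $valid$, which accepts $(y,y)$ exactly when $y$ is a history. It keeps one head a configuration ahead of the other and compares them, as in the classical construction for multi-head automata [13]. Another, $start$, accepts $(u,y)$ exactly when $y$ begins with the initial configuration for input $u$.

Take new unary symbols $a,b,e,a',b',e'$, and add the clauses

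$$\begin{array}{ll}
next(c(X),c(s(X)))\leftarrow word(X) & c\in\{a,b,e\}\\
next(c(X),e(s(X)))\leftarrow word(X) & c\in\{a,b\}\\
cert(c(X),c'(X))\leftarrow word(X) & c\in\{a,b\}\\
cert(e(X),e'(Y))\leftarrow valid(Y,Y),start(X,Y).
\end{array}$$

This is $P_2$. It has the stated syntactic properties. Its least model is decidable in polynomial time because acceptance by a two-tape automaton is.

Given $i$, put $u_n=s^n(g^i(0))$, and take $C=p(a(u_0))$ and $D=p(b(u_0))$. Write $Z_n=a(u_n)\sqcap b(u_n)$ and $Z'_n=a'(u_n)\sqcap b'(u_n)$. By Lemma 6 it suffices to show that an RLGG exists exactly when $W_i$ is cofinite.

Suppose $n\notin W_i$, and consider the generalisation

$$p(Z_0)\leftarrow next(Z_0,Z_1),\ldots,next(Z_{n-1},Z_n),cert(Z_n,Z'_n).$$

A path which reaches a term with root $e$ keeps that root, and $e(u_n)$ has no certificate. So every witness for $C$ sends $Z_j$ to $a(u_j)$, and every witness for $D$ sends it to $b(u_j)$. By Lemma 4, every RLGG has more than $n$ variables. If $W_i$ is not cofinite, there is therefore no RLGG.

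Now suppose $N\geq1$ and every $n\ge N$ belongs to $W_i$. Let $y_n$ be a history for input $u_n$, for $n\ge N$. For a word $u$, say that $a(u),b(u),e(u),a'(u),b'(u)$ have *level* $u$. For a history $y$, the level of $e'(y)$ is the input of $y$. Define $\theta$ as follows.

- For $n<N$, it fixes $Z_n$ and $Z'_n$. For $n\ge N$, it sends them to $e(u_n)$ and $e'(y_n)$.
- If $t,t'$ have equal levels and exactly one has root $e$ or $e'$, it sends $Z_{t,t'}$ to that one.
- On all other variables it agrees with $\pi_1$.

On atoms of $\Pi$ whose predicate is neither $next$ nor $cert$, the substitution $\theta$ acts as $\pi_1$, so the image is in $M$. Any other atom is $A\sqcap A'$, where $A$ and $A'$ have first arguments $c_1(u)$ and $c_2(v)$. If $u\ne v$, their second arguments also have different levels, and again $\theta$ acts as $\pi_1$. If $u=v$, there are four cases.

1. One of $c_1,c_2$ is $e$. The image is $next(e(u),e(s(u)))$, or $cert(e(u),e'(y))$ for a history $y$ with input $u$. It lies in $M$.
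2. Neither is $e$, and the first argument is none of the $Z_n$. Since $u_0$ does not begin with $s$, the second argument is none of the $Z_n$ or $Z'_n$. The image is $A$ or $next(c_1(u),e(s(u)))$. It lies in $M$.
3. The first argument is $Z_n$ with $n\ge N$. The image is $next(e(u_n),e(u_{n+1}))$ or $cert(e(u_n),e'(y_n))$. It lies in $M$.
4. The first argument is $Z_n$ with $n<N$. The image is $next(Z_n,Z_{n+1})$, $next(Z_n,e(u_{n+1}))$ or $cert(Z_n,Z'_n)$.

The atoms listed in the last case form a finite subset of $\Pi$. Lemma 3 gives an RLGG. □

### 4.2 No bound on the depth

**Corollary 12 Depth and convergence.** *Consider only pairs which have an RLGG. For $P_0^g$, neither their depth nor the size of their smallest RLGG is bounded by a total computable function of the examples. For $P_1^g$ the same holds for functions computable from $\emptyset'$, and for $P_2$ for functions computable from $\emptyset''$.*

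*Moreover, for $P_2$ no algorithm produces a sequence of clauses which, whenever an RLGG exists, is eventually constant and equal to one.*

**Proof.** Since $G_k$ is computable, a bound on depth gives a bound on size. By Lemma 5, a size bound for a guarded program gives one for its set of atoms. The claim for $P_0^g$ now follows from Theorem 7.

For $P_1$ and $P_2$, a size bound leaves finitely many candidates up to renaming. By Lemma 6, each can be tested with $\emptyset'$ or $\emptyset''$ respectively. That oracle would then decide existence, contrary to Corollary 10 or Theorem 11.

Given an algorithm as in the last claim, $\emptyset''$ could decide whether its sequence is eventually constant, find the final clause, and test it. This again contradicts Theorem 11. □

Thus even the busy beaver function fails to bound the depth for $P_1^g$, a program with at most one variable per clause.

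### 4.3 Monadic programs

Call a program *monadic* if all predicates in the vocabulary are unary and all function symbols have arity at most one.

**Theorem 13 Monadic backgrounds.** *For monadic programs, existence of an RLGG is decidable. If $n$ bounds the sizes of the program and the vocabulary, and an RLGG exists, then one has $2^{2^{O(n)}}$ literals. There are strongly generative monadic programs of size $O(n)$, and examples, for which an RLGG exists and every RLGG has at least $2^{2^n-1}$ literals.*

**Proof.** The case $C=D$ is trivial. Otherwise $E$ contains a single variable $x$. An *$x$-term* or *$x$-atom* is one containing $x$, and its *height* is its number of function symbols.

Form a program $P^\circ$ from the clauses of $P$ whose head contains a variable $X$. Discard such a clause if its body atoms without $X$ cannot be simultaneously satisfied in $M$. Otherwise delete those atoms. Write $\langle S\rangle$ for the closure of a set $S$ of $x$-atoms under the instances of $P^\circ$ at $x$-terms.

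For $F\subseteq\Pi$ we have $M\subseteq cl(F)$ and $cl(F)\pi_1\subseteq M$. So the body atoms without $X$ are satisfiable in $cl(F)$ exactly when they are in $M$. The $x$-atoms of $cl(F)$ are therefore generated under $P^\circ$ by those of $F$.

Let $S_i$ be the set of $x$-atoms which $\pi_i$ sends into $M$. The $x$-atoms of $\Pi$ form $S_1\cap S_2$. We claim that *an RLGG exists exactly when $S_1\cap S_2$ is finitely generated*. Given finitely many generators, apply Lemma 3, fixing $x$ and using $\pi_1$ elsewhere. Conversely, let $E\leftarrow F$ be an RLGG with $F\subseteq\Pi$. Applying (1) to $E\leftarrow A$ shows that $A\in cl(F)$ for every $A\in S_1\cap S_2$.

Each $S_i$ is generated by its atoms of height at most $n$. Indeed, if $A$ is higher, the last step in a derivation of $A\pi_i$ binds the head variable to the $\pi_i$-image of an $x$-term. That step gives an instance of $P^\circ$, and induction on the derivation applies.

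A *context* is an initial segment $q(f_1(\cdots f_j(\,\cdot\,)))$, with $j\geq0$, of an atom of $P$. There are at most $n$ contexts. The *type* of an $x$-term $y$ in $S$ is the set $T$ of contexts $\gamma$ with $\gamma[y]\in S$. Put $K(T)=\langle\{\gamma[x]:\gamma\in T\}\rangle$. If $S$ is generated by atoms of smaller height than $y$, then

$$\{A : A\{x/y\}\in S\}=K(T).\tag{3}$$

The inclusion from right to left follows by substituting $y$ in derivations. For the other, consider the last step deriving $A\{x/y\}$. If its variable is bound to a term containing $y$, use induction on the premises. Otherwise it is bound to a proper subterm of $y$, and then $A=\gamma[x]$ for some $\gamma\in T$.

For $y$ of height greater than $n$, let $T_1,T_2$ be its types in $S_1,S_2$. By (3), this pair and a symbol $f$ determine the pair for $f(y)$. Call $y$ *good* if

$$K(T_1)\cap K(T_2)=K(T_1\cap T_2).$$

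If $S_1\cap S_2$ is finitely generated, then (3) makes all sufficiently high terms good. If all terms of some height $h>n$ are good, then $S_1\cap S_2$ is generated by its atoms of height at most $h+n$.

Take $h=n+1+4^n$. A term of height $h$ has two subterms of height greater than $n$ with the same pair of types. If the term is not good, repeating the segment between them gives arbitrarily high terms which are not good. Hence an RLGG exists exactly when all terms of height $h$ are good. There are $2^{2^{O(n)}}$ $x$-atoms of height at most $h+n$, which gives the upper bound.

The sets $M$, $S_i$ and $K(T)$ are definable by least fixed points in the monadic second-order theory of finitely many successors. That theory is decidable [12], so the construction of $P^\circ$ and the test at height $h$ are effective.

For the lower bound, take a circuit of $O(n)$ gates which increments an $n$-bit number and has an overflow wire $over$. Give each wire $w$ predicates $w^0$ and $w^1$. For each row of each gate's truth table, add a clause deriving the output value at $X$ from the input values at $X$. For each bit $j$, each value $v$, and each of two function symbols $f$, add

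$$in_j^0(a),\qquad in_j^v(f(X))\leftarrow out_j^v(X),over^0(X),\qquad q(X)\leftarrow over^1(X).$$

Add a second copy with $b$ in place of $a$ and every predicate except $q$ renamed.

For the examples $p(a),p(b)$, the set $S_1\cap S_2$ consists of the $2^{2^n-1}$ atoms $q(y)$ with $y$ an $x$-term of height $2^n-1$. So $H=(p(x)\leftarrow S_1\cap S_2)$ is an RLGG. Let $G$ be any RLGG, and take $\theta$ from (1). Then $x\theta$ is a variable which the witnesses for $G$ send to $a$ and $b$. Every atom of $cl(body(G))$ containing it must therefore use $q$. No clause derives a $q$-atom from $q$-atoms alone, so all of $body(H)\theta$ lies in $body(G)$. □

Writing each binary atom $r(t,t')$ as $r(pair(t,t'))$ leaves the proof of Theorem 11 unchanged. This completes a classification by bounds on arity. With no function symbols other than constants, an RLGG always exists. With unary predicates and unary functions, existence is decidable. If binary predicates or binary functions are also allowed, it is $\Sigma^0_3$-complete.

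## 5 Predicate invention

A pair without an RLGG still determines a concept: the set $L(C,D)$ of ground $p$-atoms covered by every generalisation. For a strongly generative program, these are the atoms covered by every $G_k$. One might hope to define this set finitely with recursive invented predicates.

**Theorem 14 An undefinable limit.** *There are a fixed set $P$ of atoms with at most one variable each, and fixed examples $C,D$, for which $L(C,D)$ is not recursively enumerable. The same holds for $P^g$. Hence no finite clausal theory, whatever new symbols it uses, has exactly $L(C,D)$ as its set of entailed ground $p$-atoms over the original vocabulary.*

**Proof.** Let $W\subseteq\mathbb N$ be recursively enumerable and not recursive. Take a machine which enumerates $W$ and, for each $k\in W$, prints $k$ minus signs, a question mark, and $k$ plus signs. Use the facts (A), (B) and (O) and the examples of Section 3.2, omitting (E).

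We add a third counter, which holds an integer and reacts to what is printed. Represent $n\ge0$ by $pos(s^n(0))$, and $-n-1$ by $neg(s^n(0))$. The additional facts for an instruction $\ell$ are as follows.

| $\ell$ prints | Additional facts |
|---|---|
| nothing | $\ell(pos(X),pos(X))$, $\ \ell(neg(X),neg(X))$ |
| $+$ | $\ell(pos(X),pos(s(X)))$, $\ \ell(neg(s(X)),neg(X))$, $\ \ell(neg(0),pos(0))$ |
| $-$ | the facts of the previous row, with arguments exchanged |
| ? | $\ell(pos(s(X)),pos(s(X)))$, $\ \ell(neg(X),neg(X))$ |

Starting from $t_0=pos(s^n(0))$, the trace $\ell_0,\ell_1,\ldots$ determines a unique path. It is blocked exactly when a question mark meets the value zero, and this happens exactly when $n\in W$. In that case some trace clause fails to cover $p(t_0)$.

If $n\notin W$, let $t_0,t_1,\ldots$ be the infinite path. Let $\theta$ send $Z_j$ to $t_j$. Let it send any other $Z_{t,t'}$ to $o$ if $o\in\{t,t'\}$, or if $t$ has a root $a_q$ and $t'$ has root $b$. Let it agree with $\pi_1$ elsewhere. We check that $\Pi\theta\subseteq M$.

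Atoms arising from (O), or from the same fact twice, are handled as in Theorem 9. An atom arising from (A) and (B), in that order, becomes an instance of (O) or some $\ell_j(t_j,t_{j+1})$. For every remaining pair of facts, corresponding arguments disagree in one of two ways. Either their roots differ and are not $(a_q,b)$, or they have $s$ against $0$ directly below a common root. In both cases $\theta$ acts as $\pi_1$.

Thus every clause $E\leftarrow F$ with $F\subseteq\Pi$ covers $p(t_0)$, and by Lemma 3 so does every generalisation. We conclude that $p(pos(s^n(0)))\in L(C,D)$ exactly when $n\notin W$. So $L(C,D)$ is not recursively enumerable, whereas the consequences of a finite theory are. Guarding does not change coverage. □

## 6 Conclusion

The passage from finite $k$ to the closure in Muggleton's Theorem 10 cannot be made effective. There is no test for convergence, no computable bound on the depth when convergence occurs, and in general no finite program for the limit. Each of these failures occurs for strongly generative programs with one variable per clause, whose only recursion enumerates the terms. The difficulty is created by taking the lgg, since deduction from these backgrounds amounts to matching facts.

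Restrictions such as Golem's finite model [8] therefore cannot be replaced by a better choice of depth. Monadic programs are one class with infinite models for which the exact construction can be carried out.

Two questions remain. For backgrounds of two atoms, existence is $\Sigma^0_1$-hard and lies in $\Sigma^0_2$, and we have not determined its exact degree. Our decision procedure for monadic programs assumes that the target predicate is absent from the background, and we have not treated the case in which it occurs there.

## A Definitions from computability

### A.1 The arithmetical hierarchy

A set is $\Sigma^0_j$ if it is defined by $j$ alternating blocks of number quantifiers, beginning with an existential block, over a decidable relation. The $\Pi^0_j$ sets are their complements. Completeness refers to computable many-one reductions.

We write $\emptyset'$ for the halting problem and $\emptyset''$ for the halting problem relative to $\emptyset'$. The oracle $\emptyset'$ decides every $\Pi^0_1$ set and no $\Sigma^0_2$-complete set. The oracle $\emptyset''$ decides every $\Pi^0_2$ set and no $\Sigma^0_3$-complete set.

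Let $W_i$ be the $i$th recursively enumerable set. Then $\{i:W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\{i:W_i\text{ is cofinite}\}$ is $\Sigma^0_3$-complete [14].

### A.2 Counter machines

An instruction of a two-counter machine leads from one state to another and performs one action. It increments a counter, decrements a positive counter, checks that a counter is zero, or prints a letter. Each state has either at most one instruction, or a decrement and a zero test of the same counter. The machine is therefore deterministic.

We use Minsky's simulation [6] in the following form. For any algorithm with input $n$ and a finite output alphabet, there is a two-counter machine which, started with counters $(2^n,0)$, prints the same finite or infinite word and halts exactly when the algorithm does. The simulation replaces each instruction of a register machine by a terminating block, so print instructions carry over unchanged.

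If the algorithm never halts, first add a register which is incremented at every step. The resulting two-counter run visits infinitely many configurations and, being deterministic, repeats none.
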